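# Flat Wavefronts Set the Long-Delay Locking Threshold in Large Periodic Kuramoto Arrays with Hebbian Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a large, globally coupled, periodic array of non-identical Kuramoto oscillators with Hebbian couplings can phase-lock through very long propagation delays. The delay between two oscillators is $T$ times their distance in an arbitrary norm. The natural frequencies have a symmetric bounded distribution, and the number of oscillators is taken large before $T$. We prove that long delays divide the undelayed locking threshold by a geometric constant $\theta$, the largest fraction of the array swept out by one flat face of the wavefront. Below this threshold no solution synchronizes, provided the saturation value of the couplings is at most twice the mean frequency. Above it, of order $T$ integer and half-integer travelling waves coexist, and they are stable when the learning rate is at most $c/T$. An example shows that $c$ cannot in general be taken arbitrarily large. The constant $\theta$ is $1/2$ on a ring, zero for Euclidean distance in dimension $d\ge2$, and $2^{-d}$ for city-block distance.

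## I. Introduction

Neural rhythms can remain coordinated between cells so far apart that a signal takes a sizeable part of a cycle to travel between them, while the synapses that carry the signal keep changing. Both effects have been added to the Kuramoto model. Delays that grow with distance replace in-phase synchrony by travelling waves [1–3]. Hebbian learning divides a synchronized population into two antiphase clusters [4, 5].

Timms and English [6] combined the two. On a ring they found waves with half-integer winding numbers, in which half of the couplings saturate regardless of distance. On a two-dimensional torus they found much stronger frustration. They observed that no planar pattern accommodates as large a share of the delays as a wave on the ring does, and they attributed the difference to dimensionality. Their analysis gives the frequency of a wave of identical oscillators, but not its stability or the spread in natural frequencies that it tolerates. This leaves open how much synchronizing power a network keeps when its signals are very slow, and which feature of its geometry decides.

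Later work treats neighbouring questions. Without delay, Bronski et al. [7] reduced the locked states of the Hebbian model, and their stability, to the classical Kuramoto model by doubling the phases. With delay and fixed couplings, synchronization has been proved under smallness conditions on the delays [8, 9]. The stability of waves on rings of identical oscillators has been studied with true delays [10] and with phase lags in their place [11, 12]. City-block delays were used, with fixed couplings, in Ref. [13]. For delay and plasticity together, there are further simulations of the ring [14] and a recent fast–slow analysis of two oscillators [15]. We know of no published determination of the locking threshold for a heterogeneous array with long distance-dependent delays.

Here we find that threshold for periodic arrays in every dimension and for every norm. We assume a symmetric bounded frequency distribution and let the number of oscillators grow before the delay scale $T$. The answer is the undelayed threshold divided by a constant $\theta$, which is positive exactly when the wavefront of a signal has a flat face. The nonexistence half covers all phase patterns and requires the coupling to be at most twice the mean frequency. The existence half produces integer and half-integer waves, which are stable for learning rates up to $c/T$.

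In this limit, then, the advantage of the ring comes from the flatness of its wavefronts, and that can be reproduced in any dimension. A planar array that cannot lock with Euclidean delays can lock stably once its signals are routed along a square grid, although no delay becomes shorter.

## II. The Model

We place $N$ oscillators at points $x_i$ of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A signal needs the time $T\nu(w)$ to cover a displacement $w$, where $\nu$ is a norm on $\mathbb R^d$. The unit sphere of $\nu$ is therefore the shape of a wavefront. The delays are

$$\tau_{ij}=T\varrho_{ij},\qquad \varrho_{ij}=\varrho(x_i-x_j),\qquad \varrho(y)=\min_{n\in\mathbb Z^d}\nu(y+n).$$

With $\delta_{ij}(t)=\phi_j(t-\tau_{ij})-\phi_i(t)$, the equations of Ref. [6] read

$$\dot\phi_i=\omega+\xi_i+\frac1N\sum_{j=1}^N K_{ij}\sin\delta_{ij},\qquad \dot K_{ij}=\epsilon\,(\alpha\cos\delta_{ij}-K_{ij}).\tag{1}$$

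Here $\omega>0$ is the mean natural frequency, $\alpha>0$ the saturation value of the couplings, and $\epsilon>0$ the learning rate.

Let $g$ be a symmetric, compactly supported probability measure on $\mathbb R$, with $\gamma=\max\operatorname{supp}g>0$. We consider any sequence of arrays for which $|\xi_i|\le\gamma$ and the empirical measure $\mu_N$ of the pairs $(x_i,\xi_i)$ converges weakly to $\mu=dx\otimes g$. This holds almost surely for regular lattices with independent detunings $\xi_i$ drawn from $g$.

A *locked state* is a solution with $\phi_i=\Omega t+\psi_i$ and $K_{ij}=\alpha\cos\delta_{ij}$. Doubling the phases as in Refs. [6, 7], we set $\chi_i=2\psi_i$, $\kappa=2\Omega T$ and $a=\alpha/2$. Locked states then correspond to solutions of

$$\frac{\kappa}{2T}=\omega+\xi_i+\frac aN\sum_j\sin\Delta_{ij},\qquad \Delta_{ij}=\chi_j-\chi_i-\kappa\varrho_{ij}.\tag{2}$$

This equation does not contain $\epsilon$. It determines each $\psi_i$ only modulo $\pi$, and the remaining choice assigns the oscillator to one of two antiphase clusters.

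Following Ref. [6], a solution *synchronizes* if all $\dot\phi_i$ tend to a common constant $\Omega$. In that case $\dot\delta_{ij}\to0$, so $K_{ij}-\alpha\cos\delta_{ij}\to0$, and any limit point of the phases modulo $2\pi$ solves Eq. (2). Hence if there is no locked state, no solution synchronizes.

Without delay, the locking problem is that of the classical Kuramoto model with coupling $a$. Its large-$N$ threshold [16, 17] corresponds to $\alpha=\alpha_0$, where

$$\alpha_0=2\inf_{b\ge\gamma}\frac{b}{r(b)},\qquad r(b)=\int\sqrt{1-\xi^2/b^2}\;dg(\xi).\tag{3}$$

The geometry will enter through a single number. Writing $|S|$ for Lebesgue measure, we define

$$S_p=\{y\in\mathbb T^d:\nabla\varrho(y)=p\},\qquad \theta=\max_{p\in\mathbb R^d}|S_p|.\tag{4}$$

To interpret it, let $\tilde y\in\mathbb R^d$ be a measurably chosen shortest lift of $y$. Since $\varrho\le\nu$ with equality at $\tilde y$, we have $\nabla\varrho(y)=\nabla\nu(\tilde y)$ for almost every $y$. If $|S_p|>0$, the homogeneity and convexity of $\nu$ therefore give

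$$\varrho(y)=p\cdot\tilde y\ \text{ for a.e. }y\in S_p,\qquad p\cdot w\le\nu(w)\ \text{ for all }w.\tag{5}$$

The convex cone $\{w:p\cdot w=\nu(w)\}$ then has nonempty interior, so the unit sphere has a flat face of dimension $d-1$. Conversely, such a face gives $\theta>0$, because $\varrho=\nu$ near the origin. Finally, $|S_0|=0$ and $S_{-p}=-S_p$, so $\theta\le1/2$.

## III. Analytical Results

We call a locked state a *wave with mode vector* $m\in\frac12\mathbb Z^d$ if every $\psi_i$ differs from $-2\pi m\cdot x_i$ by less than $\pi/4$ modulo $\pi$. The mode is *integer* if $m\in\mathbb Z^d$ and *half-integer* otherwise.

**Theorem.** *Fix $d$, $\nu$, $g$, $\omega$, $\alpha$ and a sequence of arrays as in Sec. II. In each case below there is a $T_0$ such that the conclusion holds for every $T\ge T_0$ and all $N\ge N_0(T)$.*

*(a) If $\theta\alpha<\alpha_0$ and $\alpha\le2\omega$, then Eq. (1) has no locked state and no synchronizing solution, for any $\epsilon>0$.*

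*(b) If $\theta\alpha>\alpha_0$, then for every $\epsilon>0$ Eq. (1) has waves with at least $cT$ different integer mode vectors and at least $cT$ different half-integer mode vectors. For $0<\epsilon\le c/T$ these waves are exponentially orbitally stable, with any assignment of the oscillators to the two clusters. The constant $c>0$ does not depend on $T$ or $N$.*

We first estimate the Fourier coefficients of the delay kernel, which leads directly to part (a). We then construct the waves and examine their stability.

### A. The delay kernel

Let $\Gamma=2\pi\mathbb Z^d$. For $\operatorname{Re}z\ge0$, convolution with $e^{-z\varrho}$ on $L^2(\mathbb T^d)$ has the eigenvalues and norm

$$G(k,z)=\int_{\mathbb T^d}e^{-z\varrho(y)+\mathrm ik\cdot y}\,dy\quad(k\in\Gamma),\qquad \Lambda(z)=\sup_{k\in\Gamma}|G(k,z)|\le1.$$

Since $\varrho$ is even, $G$ is even in $k$ and $G(k,\bar z)=\overline{G(k,z)}$. We need the principle of non-stationary phase in a form that requires no smoothness.

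**Lemma 1.** *Let $\kappa_n\in\mathbb R$ and $k_n\in\Gamma$ satisfy $R_n=|\kappa_n|+|k_n|\to\infty$ and $(\kappa_n,k_n)/R_n\to(\kappa_*,k_*)$. If $f\in L^1(\mathbb T^d)$ vanishes on the set $\{\kappa_*\nabla\varrho=k_*\}$, then*

$$I_n=\int f(y)\,e^{\mathrm i(k_n\cdot y-\kappa_n\varrho(y))}\,dy\longrightarrow0.$$

*Proof.* Write $\Phi_n$ for the phase and put $V=k_*-\kappa_*\nabla\varrho$. Fix $h\in\mathbb R^d$ and substitute $y+h/R_n$ for $y$. The translates of $f$ converge to $f$ in $L^1$. The Lipschitz function $\varrho$ is differentiable almost everywhere, so $\Phi_n(y+h/R_n)-\Phi_n(y)\to h\cdot V(y)$ almost everywhere. Therefore

$$I_n-\int fe^{\mathrm i\Phi_n}e^{\mathrm ih\cdot V}dy\to0.$$

Average over a centred Gaussian $h$ with covariance $t$ times the identity. Dominated convergence gives $\limsup|I_n|\le\int|f|e^{-t|V|^2/2}dy$, and this tends to zero as $t\to\infty$. ∎

The exceptional set in Lemma 1 is $S_{k_*/\kappa_*}$ if $\kappa_*\ne0$, and it is empty otherwise.

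**Lemma 2.** *In the half-plane $\operatorname{Re}z\ge0$:*

*(i) $\limsup_{|z|\to\infty}\Lambda(z)\le\theta$.*

*(ii) $\sup_{|z|\ge z_0}\Lambda(z)<1$ for every $z_0>0$.*

*Suppose also that $|S_p|=\theta>0$. Consider sequences $\kappa,\kappa'\to\infty$ and $q,q'\in\Gamma$ with $\kappa'/\kappa\to1$, $q-\kappa p\to0$ and $q'-\kappa'p\to0$. Then:*

*(iii) $\int fe^{\mathrm i(q\cdot y-\kappa\varrho)}dy\to\int_{S_p}f\,dy$ for every $f\in L^1$.*

*(iv) There is a $c_1>0$, depending only on $\nu$ and $p$, such that*

$$\limsup\ \sup_{k\in\Gamma\setminus\{0\}}\min\big\{|G(q-k,\mathrm i\kappa)|,\ |G(q'+k,\mathrm i\kappa')|\big\}\le\theta-c_1 .$$

*Proof.* We pass to subsequences freely.

(i) Take $k_n\in\Gamma$ and $|z_n|\to\infty$. If $\operatorname{Re}z_n\to\infty$, then $G(k_n,z_n)\to0$. Otherwise $\operatorname{Re}z_n\to t<\infty$. Apply Lemma 1 with $\kappa_n=\operatorname{Im}z_n$ and with $f=e^{-t\varrho}$ off the exceptional set. That set contributes at most $\theta$.

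(ii) Suppose $|G(k_n,z_n)|\to1$ with $|z_n|\ge z_0$. The $z_n$ are bounded by (i), and then the $k_n$ are bounded by the Riemann–Lebesgue lemma. So $|G(k,z)|=1$ for some $k$ and some $z\neq0$. The integrand must then be constant, and equal to its value $1$ at $y=0$. Multiplying its values at $y$ and $-y$ gives $e^{-2z\varrho}\equiv1$, which forces $z=0$.

(iii) Lemma 1 removes the complement of $S_p$. On $S_p$, Eq. (5) shows that the exponential equals $e^{\mathrm i(q-\kappa p)\cdot\tilde y}$ almost everywhere, and this tends to $1$ uniformly.

(iv) Define $\theta-c_1=\sup_{k\ne0}|\int_{S_p}e^{\mathrm ik\cdot y}dy|$. Each of these integrals is smaller than $\theta$ in modulus, and they tend to zero as $k\to\infty$. Thus $c_1>0$. Now take any sequence of nonzero $k$. There are three cases.

- If $|k|/\kappa\to\infty$, both coefficients tend to zero by Lemma 1.
- If $k/\kappa\to0$, the argument for (iii) shows that $G(q-k,\mathrm i\kappa)-\int_{S_p}e^{-\mathrm ik\cdot y}dy\to0$.
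- If $k/\kappa\to v\ne0$, the upper limits of the two moduli are at most $|S_{p-v}|$ and $|S_{p+v}|$. Were both measures positive, Eq. (5) would give $(p\pm v)\cdot\tilde y\le p\cdot\tilde y$ for almost every $y\in S_p$. Then $v\cdot\tilde y=0$ on a set of positive measure, which is impossible. So the smaller coefficient tends to zero. ∎

### B. No locking below the threshold

We prove part (a). Fix $T$ and suppose that Eq. (2) has a solution for infinitely many $N$. We have $|\Omega-\omega-\xi_i|\le a$ for all $i$, and $\max_i\xi_i\to\gamma$. Along a subsequence the frequencies therefore converge to some $\Omega\ge\omega+\gamma-a\ge\gamma$. The limiting value of $\kappa$ is thus at least $2\gamma T$.

Along a further subsequence, the empirical measures of $(x_i,\xi_i,e^{\mathrm i\chi_i})$ converge. Let $\zeta(x,\xi)$ be the conditional mean of the third coordinate under the limit, so that $|\zeta|\le1$. Put

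$$Z(x)=\int\zeta(x,\xi)\,dg(\xi),\qquad H(x)=\int e^{-\mathrm i\kappa\varrho(x-y)}Z(y)\,dy .$$

The finite-$N$ fields $\frac1N\sum_je^{\mathrm i\chi_j-\mathrm i\kappa\varrho(x-x_j)}$ are equicontinuous and converge pointwise to $H$, so they converge uniformly. Passing to the limit in Eq. (2) and taking conditional means gives

$$\Omega-\omega-\xi=a\operatorname{Im}\big[\,\overline{\zeta(x,\xi)}\,H(x)\big]\qquad\mu\text{-a.e.}$$

Since $g$ is symmetric, we may subtract the equations for $\xi$ and $-\xi$. With $B=a|H|$ we obtain

$$2|\xi|\le B(x)\,|\zeta(x,\xi)-\zeta(x,-\xi)|.$$

In particular, because $H$ is continuous,

$$a|H(x)|\ge\gamma\quad\text{for all }x.\tag{6}$$

The parallelogram law also gives $|\zeta(x,\xi)+\zeta(x,-\xi)|^2\le4-4\xi^2/B^2$. Integrating over $\xi$ and using Eq. (3),

$$|Z|\le r(B)\le \frac{2B}{\alpha_0}=\frac{\alpha}{\alpha_0}|H| .$$

On the other hand $\|H\|_{L^2}\le\Lambda(\mathrm i\kappa)\|Z\|_{L^2}$, and $H\neq0$. Therefore

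$$\alpha\,\Lambda(\mathrm i\kappa)\ge\alpha_0\quad\text{for some }\kappa\ge2\gamma T .$$

If $\theta\alpha<\alpha_0$, Lemma 2(i) excludes this for all large $T$. This proves part (a). ∎

### C. Resonant waves

From now on $\theta\alpha>\alpha_0$, and we fix $p$ with $|S_p|=\theta$. The function $a\theta r(b)-b$ is concave on $[\gamma,\infty)$, positive somewhere, and negative for large $b$. Let $b>\gamma$ be its largest zero. The derivative there is negative. Define

$$\beta(\xi)=\arcsin\frac\xi b,\qquad r=\int\cos\beta\,dg,\qquad s=\int\frac{\sin^2\beta}{\cos\beta}\,dg,\qquad M=\int_{S_p}\varrho\,dy>0 .$$

Then $\cos\beta$ is bounded below by a positive constant on $[-\gamma,\gamma]$. Since $r(b)=r$ and $r'(b)=s/b$,

$$b=a\theta r,\qquad 0<s<r.\tag{7}$$

We call a pair $(q,\kappa_0)\in\Gamma\times\mathbb R$ *$\eta$-resonant* if

$$|q-\kappa_0p|\le\eta,\qquad \Big|\frac{\kappa_0}{2T}-\omega\Big|\le\eta .\tag{8}$$

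Its *trial state* is $\kappa=\kappa_0$ and $\chi_i=-q\cdot x_i+\beta_i$, where $\beta_i=\beta(\xi_i)$. For this state

$$\Delta_{ij}=q\cdot(x_i-x_j)-\kappa_0\varrho_{ij}+\beta_j-\beta_i .$$

Below, $o(1)$ denotes a quantity that falls below any prescribed bound once $\eta$ is small, $T$ is large and $N\ge N_0(T)$, uniformly in the resonant pair and the oscillator indices. All statements are understood in this regime. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\eta$, $T$, $N$ or $\epsilon$. We write $\langle u,v\rangle=\frac1N\sum_i\bar u_iv_i$, with norm $\|u\|$, and use the same symbols in $L^2(\mu)$.

For a fixed continuous function $f$ on $\mathbb T^d$, the trial state satisfies

$$\begin{aligned}\frac1N\sum_jf(x_i-x_j)\,e^{\pm\mathrm i\Delta_{ij}}&=r\,e^{\mp\mathrm i\beta_i}\int_{S_p}f+o(1),\\ \frac1N\sum_if(x_i-x_j)\,e^{\pm\mathrm i\Delta_{ij}}&=r\,e^{\pm\mathrm i\beta_j}\int_{S_p}f+o(1).\end{aligned}\tag{9}$$

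Indeed, at fixed $T$ the summands form an equicontinuous family, so the sums converge uniformly to integrals as $N\to\infty$. The integral over the detuning equals $r$ by the symmetry of $g$. The spatial integral is given by Lemma 2(iii).

Both existence and stability depend on the matrices

$$(A(z)u)_i=\frac1N\sum_je^{-z\varrho_{ij}}u_j,\qquad (L(z)u)_i=\frac1N\sum_j\cos\Delta_{ij}\,\big(u_i-e^{-z\varrho_{ij}}u_j\big).$$

By Eq. (9), $\frac1N\sum_j\cos\Delta_{ij}=\theta r\cos\beta_i+o(1)$. With $\mathbf 1$ the constant vector, we also have

$$L(0)\mathbf 1=0,\qquad L(0)^*\mathbf 1=o(1),\qquad (L'(0)\mathbf 1)_i=Mr\cos\beta_i+o(1).\tag{10}$$

We will estimate these matrices in the continuum and return to finite $N$ by the next lemma.

**Lemma 3.** *Let $D$ be a positive continuous function on $\mathbb T^d\times[-\gamma,\gamma]$, and let $\mathcal K$ be a bounded equicontinuous family of kernels on this space. Suppose that $\operatorname{Re}\iint\bar u\,K\,u\,d\mu\,d\mu\le\int D|u|^2d\mu$ for all $u$ and all $K\in\mathcal K$. Then the same inequalities hold for $\mu_N$, with the right-hand side multiplied by a factor that tends to $1$ as $N\to\infty$.*

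*Proof.* Absorbing $\sqrt D$ into $u$, we may take $D=1$. By Skorokhod's representation theorem, there are random variables $X_N\to X$ almost surely, on a space with probability $P$, whose laws are $\mu_N$ and $\mu$. The quadratic form with kernel $K(X(\cdot),X(\cdot))$ on $L^2(P)$ depends only on the conditional expectation of $u$ given $X$. Its real part is therefore at most $\|u\|^2$. The kernels $K(X_N(\cdot),X_N(\cdot))$ converge to this one in $L^2(P\otimes P)$, uniformly over $\mathcal K$, and hence in operator norm. Restricting to functions of $X_N$ gives the claim. ∎

**Lemma 4.** *For the trial state,*

$$\operatorname{Re}\langle v,L(0)v\rangle\ge c\|v\|^2\qquad\text{for all }v\perp\mathbf 1.\tag{11}$$

*Moreover, for each fixed $z_0>0$ there is a $c(z_0)>0$ such that*

$$\operatorname{Re}\langle u,(I-A(z)+L(z))u\rangle\ge c(z_0)\|u\|^2\tag{12}$$

*for all $u$, whenever $\operatorname{Re}z\ge0$ and $z_0\le|z|\le8aT$.*

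*Proof.* The continuum counterpart of $L(z)$ acts on $L^2(\mu)$ by

$$(\mathcal L(z)u)(x,\xi)=\theta r\cos\beta(\xi)\,u(x,\xi)-\iint\cos\!\big(q\cdot y-\kappa_0\varrho(y)+\beta(\xi')-\beta(\xi)\big)e^{-z\varrho(y)}u(x-y,\xi')\,dy\,dg(\xi').$$

As in the undelayed problem [17], the interaction involves only two averages over the detuning:

$$w_1=\int u\cos\beta\,dg,\qquad w_2=\int u\sin\beta\,dg,\qquad w_\pm=w_1\pm\mathrm iw_2 .$$

Note that $\|w_\pm\|\le\|u\|$. In $L^2(\cos\beta\,dg)$, the functions $1$ and $\tan\beta$ are orthogonal and have squared norms $r$ and $s$. We can therefore write

$$u=\frac{w_1}{r}+\frac{w_2}{s}\tan\beta+u^\perp,\tag{13}$$

with $u^\perp$ orthogonal to both for each $x$. Split the cosine into two exponentials and apply Parseval's identity. Using $\|w_1\|^2+\|w_2\|^2=\frac12(\|w_+\|^2+\|w_-\|^2)$, we find

$$\begin{aligned}\langle u,\mathcal L(z)u\rangle={}&\frac12\sum_{k\in\Gamma}\sum_\pm\big[\theta-G(q\mp k,\,z\pm\mathrm i\kappa_0)\big]\,|\hat w_\pm(k)|^2\\&+\theta\Big(\frac rs-1\Big)\|w_2\|^2+\theta r\int|u^\perp|^2\cos\beta\,d\mu .\end{aligned}\tag{14}$$

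The coefficients in the second line are positive by Eq. (7).

First let $z=0$. By Lemma 2(i), every bracket has real part at least $-o(1)$. By Lemma 2(iv), for each $k\ne0$ at least one of the two brackets has real part at least $c_1-o(1)$. For either sign, $|\hat w_1|^2\le2|\hat w_\pm|^2+2|\hat w_2|^2$. Hence

$$\operatorname{Re}\langle u,\mathcal L(0)u\rangle\ge c\big(\|w_1-\hat w_1(0)\|^2+\|w_2\|^2+\|u^\perp\|^2\big)-o(1)\|u\|^2 .$$

By Eq. (13), the sum in parentheses controls the squared distance from $u$ to the constants. After decreasing $c$, the right-hand side can thus be replaced by $c(\|u\|^2-|\langle 1,u\rangle|^2)-o(1)\|u\|^2$. For small $c$ this is an inequality of the type in Lemma 3, with the rank-one term included in the kernel. Applying that lemma at fixed $T$ gives Eq. (11).

For general $z$, Eq. (14) shows that the continuum version of the form in Eq. (12) is at least $\|u\|^2$ times

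$$1-\Lambda(z)-\frac12\sum_\pm\max\{\Lambda(z\pm\mathrm i\kappa_0)-\theta,\,0\}.$$

Recall that $\kappa_0\to\infty$ with $T$. If both $|z\pm\mathrm i\kappa_0|\ge\kappa_0/2$, the sum is $o(1)$ by Lemma 2(i), and $1-\Lambda(z)$ is bounded below by Lemma 2(ii). Otherwise $|z|\ge\kappa_0/2$, and one of $|z\pm\mathrm i\kappa_0|$ is at least $\kappa_0$. The expression is then at least

$$(1-\theta)-\tfrac12(1-\theta)-o(1)\ge\tfrac14-o(1).$$

At fixed $T$ the kernels with $|z|\le8aT$ are equicontinuous, so Lemma 3 gives Eq. (12). ∎

### D. Existence

We now correct the trial state to an exact solution. Set $\chi_i=-q\cdot x_i+\beta_i+v_i$ with real $v\perp\mathbf 1$, and set $\kappa=\kappa_0+h$. Equation (2) becomes $F(v,h)=0$, a system of $N$ equations in $N$ unknowns, where

$$F_i=\frac1a\Big(\frac\kappa{2T}-\omega-\xi_i\Big)-\frac1N\sum_j\sin\Delta_{ij}.$$

By Eqs. (7)–(9),

$$F_i(0,0)=-\xi_i/a+\theta r\sin\beta_i+o(1)=o(1).$$

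The derivative at the origin is

$$J(v,h)=L(0)v+h\Big(L'(0)\mathbf 1+\frac{\mathbf 1}{2aT}\Big).$$

Suppose that $J(v,h)=f$. Pairing with $\mathbf 1$ and using Eq. (10) gives $|h|\le C\|f\|+o(1)\|v\|$. Pairing with $v$ and using Eq. (11) gives $c\|v\|\le\|f\|+C|h|$. Together these imply $\|v\|+|h|\le C\|f\|$. The $i$th equation then yields

$$\big(\theta r\cos\beta_i+o(1)\big)|v_i|\le|f_i|+\|v\|+C|h|\le C\|f\|_\infty .$$

Thus $J$ is invertible, and its inverse has norm at most $C$ in the maximum norm. The second derivative of $F$ is also bounded by a constant in that norm. The map $X\mapsto X-J^{-1}F(X)$ is therefore a contraction of the ball of radius $2C\|F(0,0)\|_\infty$. Its fixed point is a locked state with

$$2\Omega T=\kappa_0+o(1),\qquad \psi_i=-2\pi m\cdot x_i+\tfrac12\beta_i+o(1)\pmod\pi,\qquad m=\frac{q}{4\pi}.\tag{15}$$

Since $\max|\beta|<\pi/2$, this is a wave with mode vector $m$. Its $\Delta_{ij}$ differ from those of the trial state by $o(1)$. Equations (9)–(12) therefore hold for the exact wave as well, with smaller constants.

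To count the modes, fix a sufficiently small $\eta$. The closure of the line $\{\kappa p:\kappa\in\mathbb R\}$ in $\mathbb R^d/4\pi\mathbb Z^d$ is a subtorus of positive dimension, and translation along the line is a minimal flow on it. This subtorus contains $0$ and an element of order two. The latter is represented by a vector in $\Gamma\setminus4\pi\mathbb Z^d$. By minimality, $\kappa p$ returns to within $\eta$ of each of these two points with bounded gaps in $\kappa$. The window for $\kappa_0$ in Eq. (8) has length $4\eta T$. It therefore supplies a number of integer modes, and a number of half-integer modes, that are both at least proportional to $T$.

### E. Stability

Perturb the phases of the wave by $u_ie^{\lambda t}$ and its couplings by $k_{ij}e^{\lambda t}$. With $d_{ij}=e^{-\lambda\tau_{ij}}u_j-u_i$, the linearization of Eq. (1) is

$$(\lambda+\epsilon)k_{ij}=-\epsilon\alpha\,d_{ij}\sin\delta_{ij},\qquad \lambda u_i=\frac1N\sum_j\big(k_{ij}\sin\delta_{ij}+\alpha\,d_{ij}\cos^2\delta_{ij}\big).$$

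For $\operatorname{Re}\lambda\ge0$ we can eliminate $k_{ij}$. Since $2\delta_{ij}=\Delta_{ij}$, the result is

$$\lambda(\lambda+\epsilon)u_i=\frac aN\sum_j\big[\lambda+(\lambda+2\epsilon)\cos\Delta_{ij}\big]d_{ij}.$$

Put $z=\lambda T$. Up to a factor that is analytic and nonzero in the closed right half-plane, the characteristic function is $\det\mathcal D(z)$, where

$$\mathcal D(z)=\frac{z(1+\sigma)}{2aT}\,I+\sigma\big(I-A(z)\big)+L(z),\qquad \sigma=\frac{z}{z+2\epsilon T}.\tag{16}$$

This matrix does not depend on the cluster assignment. For $\operatorname{Re}z\ge0$ we have $|\sigma|\le1$ and $\operatorname{Re}\sigma\ge0$. The last two terms of Eq. (16) have total norm at most $4$, and $|1+\sigma|\ge1$. Every root in this half-plane therefore satisfies $|z|\le8aT$.

First consider $|z|\le z_0$, where $z_0$ is a small constant, and decompose $\mathcal D$ into blocks along $\mathbf 1$ and $\mathbf 1^\perp$. We have $A(z)=A(0)+O(|z|)$ and $L(z)=L(0)+O(|z|)$, and $A(0)$ is the orthogonal projection onto $\mathbf 1$. For $v\perp\mathbf 1$, Eqs. (10) and (11) give

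$$\operatorname{Re}\langle v,\mathcal Dv\rangle\ge(c-Cz_0)\|v\|^2,\qquad |\langle\mathbf 1,\mathcal Dv\rangle|\le\big(Cz_0+o(1)\big)\|v\|,\qquad \|\mathcal D\mathbf 1\|\le C|z| .$$

The block on $\mathbf 1^\perp$ thus has a bounded inverse. Expanding $\langle\mathbf 1,\mathcal D\mathbf 1\rangle$ with Eq. (10), we find that the Schur complement of this block is

$$z\,\big[Mr^2+\sigma\bar\varrho+O(z_0)+o(1)\big],\qquad \bar\varrho=\frac1{N^2}\sum_{i,j}\varrho_{ij}\ge0 .$$

We fix $z_0$ so small that the bracket has real part at least $Mr^2/2$. The only root in this region is then $z=0$, and it is simple.

Now consider $z_0\le|z|\le8aT$. Here

$$|1-\sigma|\le\frac{2\epsilon T}{z_0},\qquad \frac{z(1+\sigma)}{2aT}=\frac{z}{aT}-\frac{\epsilon\sigma}{a}.$$

Equation (12) gives

$$\operatorname{Re}\langle u,\mathcal D(z)u\rangle\ge\Big(c(z_0)-\frac{4\epsilon T}{z_0}-\frac\epsilon a\Big)\|u\|^2 .$$

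The factor is positive when $\epsilon T$ is below a constant, so there are no roots in this region either.

With phases taken modulo $2\pi$, the wave is a periodic orbit of a smooth retarded equation. We have shown that its trivial Floquet multiplier is simple and that all others lie strictly inside the unit circle. Such an orbit is exponentially orbitally stable [18, Ch. 10]. This completes the proof of part (b). ∎

The locked states of the network with a fixed coupling $K$ also solve Eq. (2), with $\chi_i=\psi_i$, $a=K$ and $T$ replaced by $T/2$. Thus, for $K\le\omega$, the long-delay existence threshold without learning is $K=\alpha_0/2\theta$. The stability proof does not carry over, because it uses the term $I-A(z)$ that learning supplies.

## IV. Results for Particular Arrays

### A. One-Dimensional Array

On the ring, $\varrho'=\pm1$ and $\theta=1/2$. In the setting of the theorem, arbitrarily long delays therefore cost exactly a factor of two in coupling. Taking $\kappa_0=4\pi|m|$ in Eq. (8), we see that for large $T$ and $N$ every integer or half-integer mode with

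$$\Big|\frac{2\pi|m|}{T}-\omega\Big|\le\eta$$

exists, and is stable for $\epsilon\le c/T$. Here $\eta>0$ is a constant. In this regime the modes postulated in Ref. [6] are thus attractors of the heterogeneous system, and many of them coexist.

For the half of all ordered pairs in which the signal travels with the wave, Eq. (15) gives

$$|K_{ij}|=\alpha\cos\tfrac12(\beta_j-\beta_i)+o(1),$$

whatever their distance. For a narrow frequency distribution, these are the saturated couplings seen in Fig. 5 of Ref. [6].

The periodic boundary conditions are essential. An open chain has the same wavefronts as the ring, but it cannot lock at long delays. The same is true of an open city-block array in any dimension.

**Proposition 1.** *Replace the torus by the cube $[0,1]^d$, with delays $\tau_{ij}=T|x_i-x_j|_1$, and keep the other assumptions of Sec. II. If $\alpha\le2\omega$ and $T>\pi\alpha/(2\gamma^2)$, there is no locked state for large $N$.*

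*Proof.* Otherwise the argument leading to Eq. (6) produces $\kappa\ge2\gamma T$ and a function $Z$ with $|Z|\le1$ such that

$$H(x)=\int_{[0,1]^d}e^{-\mathrm i\kappa|x-y|_1}Z(y)\,dy$$

satisfies $|H|\ge\gamma/a$ on the whole cube. In particular $a\ge\gamma$, and so $\kappa>2\pi a/\gamma\ge2\pi$.

On the edge $x=(t,0,\dots,0)$, split the integral at $y_1=t$. This gives

$$H=e^{-\mathrm i\kappa t}H_+(t)+e^{\mathrm i\kappa t}H_-(t),$$

where $H_\pm$ are 1-Lipschitz and $H_+(0)=H_-(1)=0$. Hence $|H_+(t_0)|=|H_-(t_0)|$ for some $t_0$. Within distance $\pi/\kappa$ of $t_0$ there is a $t\in[0,1]$ with $e^{-\mathrm i\kappa t}H_+(t_0)+e^{\mathrm i\kappa t}H_-(t_0)=0$. At that point $|H|\le2\pi/\kappa<\gamma/a$, a contradiction. ∎

### B. Two-Dimensional Array

In the plane the threshold depends on how the signals are routed. Equation (4) gives the following values on the square torus.

| Distance | Wavefront | $\theta$ | Threshold $\alpha_0/\theta$ |
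|---|---|---|---|
| Euclidean | circle | $0$ | infinite |
| Shortest path along axes and diagonals | octagon | $1/8$ | $8\alpha_0$ |
| City-block | diamond | $1/4$ | $4\alpha_0$ |
| Maximum norm | square | $1/4$ | $4\alpha_0$ |

In $d$ dimensions the last two values of $\theta$ become $2^{-d}$ and $1/(2d)$. Every strictly convex norm has $\theta=0$ when $d\ge2$. Down the first three rows of the table the paths become longer, yet locking becomes easier.

For example, take $\alpha=\omega=1$ as in Ref. [6], and let $g$ be uniform on $[-\gamma,\gamma]$, so that $\alpha_0=8\gamma/\pi$. At long delays the critical half-width is $\pi/16$ for the ring, $\pi/32$ for the city-block torus, and zero for the Euclidean torus. The last statement is asymptotic and does not conflict with the locking reported in Ref. [6] at $T=6$.

Without delay, the stability of a locked state does not depend on the learning rate [7]. With delay it can, and the scale $1/T$ in the theorem cannot be improved for general norms.

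**Proposition 2.** *Let $d=2$, let $\nu$ be the maximum norm, take $p=(1,0)$, and suppose $\alpha>4\alpha_0$. Fix a sufficiently large $E$. For $\eta$ small, $T$ large and $N\ge N_0(T)$, all depending on $E$, the waves of Eq. (15) are linearly unstable at $\epsilon=E/T$.*

*Proof.* Put $k_0=(2\pi,0)$ and $e_j=e^{-\mathrm ik_0\cdot x_j}$. In Eq. (14) take $z=2\pi\mathrm i$ and replace the index $k$ by $k-k_0$. The two coefficients become

$$G\big(q+k_0-k,\ \mathrm i(\kappa_0+2\pi)\big)\quad\text{and}\quad G\big(q-k_0+k,\ -\mathrm i(\kappa_0-2\pi)\big).$$

Since $k_0=2\pi p$, Lemma 2(iv) applies to them. The proof of Eq. (11) then gives $\operatorname{Re}\langle v,L(2\pi\mathrm i)v\rangle\ge c\|v\|^2$ for $v\perp e$.

The function $f=e^{\mathrm ik_0\cdot y-2\pi\mathrm i\varrho}$ equals $1$ on $S_p$. Applying Eq. (9) to $f$ and to $\varrho f$ gives

$$L(2\pi\mathrm i)e=o(1),\qquad L(2\pi\mathrm i)^*e=o(1),\qquad \langle e,L'(2\pi\mathrm i)e\rangle=Mr^2+o(1).$$

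Let $z=2\pi\mathrm i+z'$ with $z'=O(1/E)$, so that $\sigma=\mathrm i\pi/E+O(E^{-2})$. The block of $\mathcal D(z)$ on $e^\perp$ has a bounded inverse, and the off-diagonal blocks are $O(1/E)+o(1)$. The Schur complement is therefore an analytic function of the form

$$Mr^2z'+\frac{\mathrm i\pi}{E}\big(1-G(k_0,2\pi\mathrm i)\big)+O(E^{-2})+o(1).$$

Integrating over the squares $\varrho=t$, we compute

$$\operatorname{Im}G(k_0,2\pi\mathrm i)=-\int_0^{1/2}\Big(4t\cos2\pi t+\frac2\pi\sin2\pi t\Big)\sin2\pi t\,dt=-\frac1{4\pi}.$$

The sum of the first two terms of the Schur complement thus vanishes at a point with $\operatorname{Re}z'=1/(4EMr^2)$. On the circle of half that radius around this point, the sum has modulus $1/(8E)$, which exceeds the error terms. By Rouché's theorem, $\det\mathcal D$ has a root with positive real part. ∎

## V. Conclusion

For large periodic arrays with a symmetric bounded frequency distribution and $\alpha\le2\omega$, very long delays change the locking threshold from $\alpha_0$ to $\alpha_0/\theta$. No phase pattern locks below this value, and plane waves lock above it. The share of accommodated oscillator pairs, which Timms and English singled out when comparing the ring with the plane, thus becomes an exact measure of the coupling that survives. It is positive in any dimension whose wavefronts have a flat face. When the couplings change little during one conduction delay, the resulting integer and half-integer waves are stable all the way down to the threshold.

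The theorem concerns complete locking and local stability, and its constants $T_0$ and $N_0$ are not explicit. It does not describe partial locking or say which wave is reached from random initial phases. It also leaves open whether the waves on the ring and on the city-block torus remain stable at a fixed learning rate as $T\to\infty$. Proposition 2 shows that stability for large $\epsilon T$ cannot follow from the condition $\theta\alpha>\alpha_0$ alone.

## References

[1] D. H. Zanette, Phys. Rev. E **62**, 3167 (2000); arXiv:cond-mat/0003174.

[2] S.-O. Jeong, T.-W. Ko, and H.-T. Moon, Phys. Rev. Lett. **89**, 154104 (2002).

[3] T.-W. Ko and G. B. Ermentrout, Phys. Rev. E **76**, 056206 (2007).

[4] P. Seliger, S. C. Young, and L. S. Tsimring, Phys. Rev. E **65**, 041906 (2002).

[5] R. K. Niyogi and L. Q. English, Phys. Rev. E **80**, 066213 (2009).

[6] L. Timms and L. Q. English, Phys. Rev. E **89**, 032906 (2014); arXiv:1307.8398.

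[7] J. C. Bronski, Y. He, X. Li, Y. Liu, D. R. Sponseller, and S. Wolbert, *The stability of fixed points for a Kuramoto model with Hebbian interactions*, arXiv:1611.09941.

[8] Y.-P. Choi and C. Pignotti, *Exponential synchronization of Kuramoto oscillators with time delayed coupling*, arXiv:1910.00980.

[9] C. Carty, Y.-P. Choi, C. Cicolani, and C. Pignotti, *Asymptotic synchronization of Kuramoto oscillators with time delay and non-universal interaction*, arXiv:2406.01703.

[10] G. C. Sethia, A. Sen, and F. M. Atay, *Phase locked solutions and their stability in the presence of propagation delays*, arXiv:1105.3582.

[11] Y. Sinha et al., *Geometric perspective of linear stability in finite networks of nonlinear oscillators*, arXiv:2504.06377.

[12] K. L. Rossi, A. Mihara, L. E. Muller, R. O. Medrano-T, and R. C. Budzinski, *Phase-delays shape multistability and basin sizes in Kuramoto networks: analytical estimates from network structure*, arXiv:2609.02047.

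[13] K. Trojanowski and L. Longa, *Synchronization of phase-coupled oscillators with distance-dependent delay*, arXiv:1008.0494.

[14] M. Karimian et al., *Effects of synaptic and myelin plasticity on learning in a network of Kuramoto phase oscillators*, arXiv:1902.06272.

[15] Y. Wang, J. Sieber, J. Cao, J. Kurths, and S. Yanchuk, *Frequency bursts in adaptive delay-coupled oscillators*, arXiv:2609.24671.

[16] G. B. Ermentrout, J. Math. Biol. **22**, 1 (1985).

[17] R. E. Mirollo and S. H. Strogatz, Physica D **205**, 249 (2005).

[18] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (Springer, New York, 1993).
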